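# NEARLY TIGHT SIZE BOUNDS FOR SEMIDEFINITE RELAXATIONS OF POLYNOMIAL MINIMIZATION ON THE HYPERCUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a semidefinite relaxation must be in order to approximate, with relative error $\varepsilon\le1$, the minimum over $[-1,1]^n$ of every polynomial of degree at most $m$, where $m\ge4$. The relaxation is arbitrary, except that its cone of certificates may not depend on the polynomial. Its size is the total number of entries of its positive semidefinite blocks. We prove that the least size lies between $c_n\,m^n\varepsilon^{-n/4+6}$ and $C_n\,m^n\varepsilon^{-n/4}$, where $c_n,C_n>0$ depend only on $n$. This determines the exponent of $m$ exactly, and the exponent of $1/\varepsilon$ up to an additive constant. The lower bound combines square roots of matrix-valued functions with a rigidity property of the quaternionic Cauchy–Schwarz inequality. The upper bound comes from exact local certificates for cubic polynomials.

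**Key words.** Positivstellensatz, bound constrained optimization of polynomials, semidefinite programming, extension complexity, convergence rate.

**AMS subject classifications.** 90C22, 90C23, 90C60

## 1. Introduction

The subject of this paper is the problem of computing

$$p_{\min}:=\min\{p(x)\mid x\in Q\},\qquad Q=[-1,1]^n,\tag{1.1}$$

for a polynomial $p$ of degree at most $m$. Lower bounds on $p_{\min}$ are usually obtained by fixing a cone of polynomials that are visibly nonnegative on $Q$, and finding the largest $t$ for which $p-t$ lies in this cone.

De Klerk and Laurent [10] used Bernstein approximation to give explicit error bounds for the cones of Handelman and Schmüdgen. Their analysis has been sharpened in a series of papers [18, 4, 15, 6], and the worst-case rate of the standard sum-of-squares hierarchies is now known. Behind this work lies a more general question: what accuracy can a semidefinite program of a given size achieve, if the cone may be chosen freely? We answer this for $m\ge4$, up to an additive constant in the exponent.

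The rest of the introduction defines the model, states the main result and collects some facts on matrix-valued functions. Section 2 proves the lower bound for quartic polynomials, which contains the main ideas. Section 3 treats the dependence on the degree and proves the upper bound.

**Some notation.** We write $\mathbb R[x]_m$ for the polynomials of degree at most $m$ in $n$ variables, $p_{\max}$ for the maximum of $p$ on $Q$, and $[q]=\{1,\dots,q\}$. The cone of real positive semidefinite (psd) matrices of order $s$ is $\mathcal S^s_+$. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, $\|A\|$ is the Frobenius norm, and $\|A\|_{\rm op}$ is the operator norm. For a matrix-valued function $X$ on a measure space, $\|X\|_2^2=\int\|X\|^2$. The Euclidean norm of a vector is $|\cdot|$. Unless stated otherwise, $c,C$ are positive constants that depend only on $n$ and may change from line to line.

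### 1.1. Positivity certificates and their size

A *semidefinite scheme of degree $m$* is a cone

$$\mathcal C=\{p\in\mathbb R[x]_m\mid \mathcal A(Y)=\mathcal B(p)\ \text{ for some } Y\in\mathcal S_+^{s_1}\times\dots\times\mathcal S_+^{s_b}\},\tag{1.2}$$

with $\mathcal A,\mathcal B$ linear, such that $1\in\mathcal C$ and all members of $\mathcal C$ are nonnegative on $Q$. Its *size* and its *order* are

$$N=s_1^2+\dots+s_b^2,\qquad s=s_1+\dots+s_b.$$

Blocks of order one are nonnegative scalars. Free variables are not counted, since they can be eliminated from the equations. The scheme gives the bound

$$p_{\mathcal C}:=\sup\{t\mid p-t\in\mathcal C\}\le p_{\min}.$$

It has *error at most $\varepsilon$* if

$$p_{\min}-p_{\mathcal C}\le\varepsilon\,(p_{\max}-p_{\min})\qquad\text{for all }p\in\mathbb R[x]_m.\tag{1.3}$$

Let $N(n,m,\varepsilon)$ be the least size of such a scheme.

Each level of the Handelman, Schmüdgen and Putinar–Lasserre [17] hierarchies defines a scheme. So do certificates that use a fixed subdivision of $Q$, fixed denominators, or squares from any fixed finite-dimensional space of functions. Relaxations given in moment form are covered by semidefinite duality, at the cost of one scalar block. Methods that adapt the cone to $p$, such as branch-and-bound, are not covered.

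The map $\mathcal B$ is injective, because $\mathcal B(p)=0$ implies $\pm p\in\mathcal C$. Also, (1.3) implies that $\mathcal C$ spans $\mathbb R[x]_m$. Counting dimensions gives

$$N(n,m,\varepsilon)\ge\binom{n+m}{n}\ge\frac{m^n}{n!}.\tag{1.4}$$

### 1.2. Error analysis for semidefinite schemes

Fix $n$ and $m$. The Bernstein certificates of [10] have $(d+1)^n$ scalar unknowns and error $O(1/d)$. Laurent and Slot [18] proved the error bound $O(1/r^2)$ for Schmüdgen certificates of degree $r$. Putinar certificates were analyzed by Baldi and Slot [4] and by Gribling, de Klerk and Vera [15]. The optimal rate was recently announced, with formal proofs in Lean.

**Theorem 1.1** (Blomenhofer et al. [6]). *For fixed $n$ and $m$, Putinar certificates of degree $r$ for the generators $1-x_i^2$ have error $O(1/r^4)$. For $n,m\ge4$ this rate is best possible, even for Schmüdgen certificates.*

These certificates have order $\Theta(r^n)$ and size $\Theta(r^{2n})$. We use Theorem 1.1 only for comparison.

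For general schemes, Scheiderer [22] proved that error zero is impossible when $n\ge3$ and $m\ge4$. Averkov [3] gave lower bounds on the orders of the blocks in exact formulations. For problems on the Boolean cube, Lee, Raghavendra and Steurer [19] proved superpolynomial lower bounds in $n$, and exponential bounds for combinatorial problems have since been obtained in [21, 16, 23]. A Boolean problem in $n$ variables has an exact linear formulation of size $2^n$, so its complexity stays bounded as $\varepsilon\to0$. The lower bound of Gharibian, Hecht and Rudolph [12] for separable quantum states also stays bounded when the dimension is fixed.

It is not evident that the size has to be a power of $1/\varepsilon$ at all. For instance, Ben-Tal and Nemirovski [5] approximate a Euclidean ball of fixed dimension by a linear program of size $O(\log(1/\varepsilon))$. Our main result is the following.

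**Theorem 1.2.** *For every $n\ge1$ there are $c_n,C_n>0$ such that, for all $m\ge4$ and $0<\varepsilon\le1$:*

- (i) *Every semidefinite scheme of degree $m$ with error at most $\varepsilon$ has size $N\ge c_n\,m^n\varepsilon^{-n/4+6}$.*
- (ii) *Some such scheme has size $N\le C_n\,m^n\varepsilon^{-n/4}$, and all its blocks have order at most $n+1$.*

Part (i) grows with $1/\varepsilon$ when $n\ge25$. For such $n$ and fixed $m\ge4$, the best error of a scheme of large size $N$ lies between constant multiples of $N^{-4/(n-24)}$ and $N^{-4/n}$. Thus $r^n$ matrix entries suffice for error $O(r^{-4})$, and no scheme improves the exponent $4$ by more than $96/(n-24)$. Table 1.1 compares the sizes.

| Certificates | Size for error $\varepsilon$ |
|---|---|
| Bernstein–Handelman [10] | $O(\varepsilon^{-n})$ |
| Schmüdgen, by the analysis in [18] | $O(\varepsilon^{-n})$ |
| Putinar or Schmüdgen, by Theorem 1.1 | $\Theta(\varepsilon^{-n/2})$ |
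| Theorem 1.2 (ii) | $O(\varepsilon^{-n/4})$ |
| Every scheme, by Theorem 1.2 (i) | $\Omega(\varepsilon^{-n/4+6})$ |

*Table 1.1. Number of matrix entries, for fixed $n,m\ge4$.*

Since $N\le s\max_i s_i\le s^2$, we also obtain bounds on the order.

**Corollary 1.3.** *In the setting of Theorem 1.2 (i), the order satisfies $s\ge\sqrt{c_n}\,m^{n/2}\varepsilon^{-n/8+3}$. If all blocks have order at most $B$, then $s\ge c_nB^{-1}m^n\varepsilon^{-n/4+6}$.*

The proof of (i) runs as follows. A scheme provides a psd matrix function on $Q$. We average it along $k=n-16$ random directions, one at a time. Each step gains a power of a small parameter $h$ in one further difference of a suitable square root. If the scheme is small, this writes $f(y_1+\dots+y_k)$, for a fixed quartic $f$ in 16 variables, as approximately the squared length of a vector function whose mixed difference in all $k$ arguments is negligible. We exhibit an $f$ for which this is impossible for every $k$.

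### 1.3. Matrix-valued functions on the hypercube

The first lemma is the factorization theorem of Gouveia, Parrilo and Thomas [14], followed by a change of basis in the manner of Lewis [20]. See [8] for a related rescaling.

**Lemma 1.4.** *Let $\mathcal C$ be a scheme of degree $m$, size $N$ and error at most $\varepsilon\in(0,1]$. Let $\nu$ be a Borel probability measure with support $\Omega\subseteq Q$. There is a continuous psd matrix function $X$ on $\Omega$, with $\int\|X\|^2d\nu\le N$, that has the following property. For every $p\in\mathbb R[x]_m$ with $0\le p\le1$ on $Q$, there is a psd matrix $Y$ with*

$$\|Y\|\le3,\qquad|\langle Y,X(x)\rangle-p(x)|\le3\varepsilon\quad(x\in\Omega).$$

**Proof.** Since $\mathcal B$ is injective, $\mathcal C=\pi(\mathcal S\cap\Lambda)$, where $\mathcal S$ is the product cone in (1.2), $\Lambda$ is a subspace and $\pi$ is linear. Restrict the blocks to the ranges of a relative interior point of $\mathcal S\cap\Lambda$. Then $\Lambda$ meets the interior of $\mathcal S$, so $(\mathcal S\cap\Lambda)^*=\mathcal S+\Lambda^\perp$. Hence for each $x\in Q$ there is $X^0(x)\in\mathcal S$ with $\pi(Y)(x)=\langle Y,X^0(x)\rangle$ for all $Y\in\Lambda$.

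If $0\le p\le1$, then $p+2\varepsilon\in\mathcal C$ by (1.3). Write $p+2\varepsilon=\pi(Y)$ with $Y\in\mathcal S\cap\Lambda$. Let $B_d$ be the Bernstein operator on $Q$ and put $X=B_d(X^0)$. This function is continuous and psd, and

$$\langle Y,X(x)\rangle=B_d(p)(x)+2\varepsilon\in[0,3].$$

As $\mathbb R[x]_m$ has finite dimension, we can fix $d$ so that $|B_d(p)-p|\le\varepsilon$ on $Q$ for all such $p$.

It remains to normalize each block $X_i$. After removing the common kernel of the matrices $X_i(x)$, $x\in\Omega$, we may assume that $\int X_i\,d\nu$ is positive definite. The set

$$\Big\{T\succeq0\ \Big|\ \int\langle T,X_i\rangle^2d\nu\le s_i^2\Big\}$$

is then compact. Let $T$ maximize the determinant on this set. Replace $X_i$ by $T^{1/2}X_iT^{1/2}$ and $Y_i$ by $T^{-1/2}Y_iT^{-1/2}$. The maximizer is now the identity, and the optimality conditions read

$$\int(\operatorname{tr}X_i)^2d\nu=s_i^2,\qquad\int(\operatorname{tr}X_i)X_i\,d\nu=s_iI.$$

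The first identity gives $\int\|X\|^2d\nu\le N$. The second, with the Cauchy–Schwarz inequality, gives $(\operatorname{tr}Y_i)^2\le\int\langle Y_i,X_i\rangle^2d\nu$. All terms $\langle Y_i,X_i\rangle$ are nonnegative, so

$$\|Y\|^2\le\sum_i(\operatorname{tr}Y_i)^2\le\int\langle Y,X\rangle^2d\nu\le9.\qquad\square$$

We need a known inequality for psd matrices (see [2]):

$$\|(A^{1/2}-B^{1/2})^2\|\le\|A-B\|.\tag{1.5}$$

To prove it, put $T=A^{1/2}-B^{1/2}$ and $S=A^{1/2}+B^{1/2}$. Then $ST+TS=2(A-B)$ and $S\pm T\succeq0$. In an orthonormal eigenbasis of $T$, with eigenvalues $t_i$, we get $|(A-B)_{ii}|=|t_i|S_{ii}\ge t_i^2$. Squaring and summing gives (1.5).

Replacing the square root of a matrix function by a function of low degree is a central step in [19], and smoothing arguments for matrix-valued squares also occur in [23]. We use the following elementary form of this idea, which can be iterated.

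**Lemma 1.5.** *Let $G$ be a finite set with a distinguished element $0$, and let $\delta>0$. Let $F_y$, $y\in G$, be bounded Borel psd matrix functions of the same order, with*

$$\|F_0\|_2\le a,\qquad\|F_y-F_0\|_2\le\delta a\quad(y\in G).$$

*Then there are a bounded Borel psd matrix function $X'$, which vanishes wherever all $F_y$ vanish, and constant matrices $L(y)$, such that*

$$F_y=L(y)X'L(y)^T,\qquad\|X'\|_2\le|G|\,a,\qquad\|L(y)-L(0)\|_{\rm op}\le\sqrt\delta.$$

**Proof.** Put $S_0=F_0^{1/2}$, and $S_y=\delta^{-1/2}(F_y^{1/2}-F_0^{1/2})$ for $y\ne0$. Let $S$ be the block column with blocks $S_y$, and put $X'=SS^T$. Let $E_y$ be the block row that selects block $y$. Set $L(0)=E_0$, and $L(y)=E_0+\sqrt\delta E_y$ for $y\ne0$. Then $L(y)S=F_y^{1/2}$. By (1.5), at every point,

$$\|X'\|=\|S^TS\|\le\sum_y\|S_y^2\|\le\|F_0\|+\delta^{-1}\sum_{y\ne0}\|F_y-F_0\|.$$

Take $L^2$ norms. $\square$

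## 2. Results for quartic polynomials

### 2.1. A rigid quartic

Let $\mathbb H$ denote the quaternions, and identify $\mathbb R^{16}$ with $\mathbb H^2\times\mathbb H^2$. For $u,u'\in\mathbb H^2$ put $u^*u'=\bar u_1u'_1+\bar u_2u'_2$ and

$$f(u,u')=|u|^2|u'|^2-|u^*u'|^2.\tag{2.1}$$

This quartic form is nonzero. It is nonnegative because $|u|^2f(u,u')=\big||u|^2u'-u(u^*u')\big|^2$. It belongs to the family of Clifford quartics whose sum-of-squares properties were studied by Ge and Tang [11]. It vanishes on

$$Z=\{(u,ua)\mid u\in\mathbb H^2\text{ and }a\in\mathbb H\text{ have rational coordinates}\}\subseteq\mathbb Q^{16},$$

a set that is closed under multiplication by rational scalars.

**Lemma 2.1.** *No nonzero form of degree at most two vanishes on $Z$.*

**Proof.** It suffices to consider real quadratic forms, since we can take real and imaginary parts and square a linear form. Write the form as $q_1(u)+\beta(u,u')+q_2(u')$ with $\beta$ bilinear. By continuity it vanishes at $(u,ua)$ for all $u$ and $a$. Scaling $a$ shows that $q_1=q_2=0$ and $\beta(u,ua)=0$.

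Polarization gives $\beta(u,u'a)=-\beta(u',ua)$. The case $a=1$ shows that $\beta$ is skew-symmetric, so $\beta(u,u'a)=\beta(ua,u')$. For the quaternion units $\mathbf i,\mathbf j$ it follows that

$$\beta(u,u'\mathbf{ij})=\beta(u\mathbf j,u'\mathbf i)=\beta(u\mathbf{ji},u')=\beta(u,u'\mathbf{ji})=-\beta(u,u'\mathbf{ij}).$$

Hence $\beta=0$. $\square$

In particular $f$ is not a sum of squares. We need a much stronger statement. For a function $v$ of $y=(y_1,\dots,y_r)$, with each $y_i\in\mathbb Q^{16}$, define the mixed difference

$$\Delta v(y)=\sum_{I\subseteq[r]}(-1)^{r-|I|}v(y_I),$$

where $y_I$ is obtained from $y$ by setting $y_i=0$ for $i\notin I$. We write $\Sigma y=y_1+\dots+y_r$.

**Proposition 2.2.** *For every $r\ge1$ there are a finite set $G\subseteq\mathbb Q^{16}$ containing $0$ and a number $\eta>0$ such that no map $v$ from $G^r$ to a Hilbert space satisfies*

$$\big|\,\|v(y)\|^2-f(\Sigma y)\big|\le\eta\quad\text{and}\quad\|\Delta v(y)\|^2\le\eta\qquad\text{for all }y\in G^r.\tag{2.2}$$

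**Proof.** Suppose not. Put $V=\mathbb Q^{16}$ and $W=\{w\in V^r\mid\Sigma w=0\}$. Let $\mathcal U$ be the space of functions $\varphi:V^r\to\mathbb C$ with $\Delta\varphi=0$. It is closed under pointwise limits. Its members are exactly the sums of functions that are each independent of at least one $y_i$, so it is also invariant under translations.

*Step 1: an invariant kernel.* Let $G$ increase to $V$, let $\eta$ tend to zero, and take maps $v$ that satisfy (2.2). A subsequence of their Gram kernels $\langle v(y),v(y')\rangle$ converges pointwise. The limit is a Hermitian psd kernel $K$ on $V^r\times V^r$ with

$$K(y,y)=f(\Sigma y),\qquad K(\cdot,y')\in\mathcal U\quad\text{for all }y,y'.$$

The kernels with these properties form a convex set, which is compact for pointwise convergence. The abelian group $W$ acts on it by translating both arguments. By the Markov–Kakutani theorem, one of these kernels also satisfies

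$$K(y+w,y'+w)=K(y,y')\qquad(w\in W).\tag{2.3}$$

For any kernel satisfying (2.3), we can write $K(y,y)=d_K(\Sigma y)$.

*Step 2: an eigenfunction.* Enumerate $V=\{z_1,z_2,\dots\}$ and put

$$\Phi(K)=\sum_{l\ge1}\frac{2^{-l}}{1+f(z_l)}\sum_{t=1}^\infty t^{-6}d_K(tz_l).$$

Let $\mathcal K$ be the cone of Hermitian psd kernels that satisfy (2.3), have all columns in $\mathcal U$, and have $d_K=0$ on $Z$ and $\Phi(K)<\infty$. The kernel from Step 1 is a nonzero member, because $f(tz)=t^4f(z)$.

The set $\{K\in\mathcal K\mid\Phi(K)\le1\}$ is convex. It is compact by Fatou's lemma and the inequality $|K(y,y')|^2\le K(y,y)K(y',y')$. By the Krein–Milman theorem it has a nonzero extreme point $K$. Since $\Phi$ is linear and strictly positive on $\mathcal K\setminus\{0\}$, this $K$ spans an extreme ray of $\mathcal K$.

For $w\in W$ and $\zeta\in\mathbb C$ with $|\zeta|=1$, let

$$K_\zeta(y,y')=2K(y,y')+\zeta K(y+w,y')+\bar\zeta K(y,y'+w).$$

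If $K$ is the Gram kernel of $v$, then $K_\zeta$ is the Gram kernel of $v(\cdot)+\zeta v(\cdot+w)$. It satisfies (2.3) and has its columns in $\mathcal U$. Since $K_\zeta+K_{-\zeta}=4K$, it belongs to $\mathcal K$ and is a multiple of $K$. The choices $\zeta=1$ and $\zeta=\sqrt{-1}$ now give

$$K(y+w,y')=\chi(w)K(y,y')$$

for a scalar $\chi(w)$.

Fix a nonzero column $\varphi=K(\cdot,y')$. Then $\varphi(y+w)=\chi(w)\varphi(y)$, so $\chi$ is multiplicative. As $\varphi$ is bounded on each coset of $W$, we have $|\chi|=1$. Put $g(z)=\varphi(z,0,\dots,0)$. Since $y-(\Sigma y,0,\dots,0)\in W$, there are unimodular characters $\psi_1,\dots,\psi_r$ of the group $V$ with

$$\varphi(y)=\psi_1(y_1)\cdots\psi_r(y_r)\,g(\Sigma y).$$

Thus $g\ne0$. From $|g|^2\le K(y',y')\,d_K$ we obtain

$$g=0\ \text{ on }Z,\qquad g(tz)=o(t^3)\ \text{ as }t\to\infty\text{ in }\mathbb N,\ \text{ for each }z\in V.\tag{2.4}$$

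*Step 3: $g$ is an exponential polynomial.* Let $\tau_e$ denote translation by $e\in V$. Taking one difference in each of the $r$ arguments annihilates $\varphi\in\mathcal U$. Therefore

$$\prod_{i=1}^r\big(\tau_{e_i}-\overline{\psi_i(e_i)}\big)\,g=0\qquad(e_1,\dots,e_r\in V).$$

Let $\chi_1,\dots,\chi_b$ be the distinct characters among the $\overline{\psi_i}$. In the group algebra $\mathbb C[V]$, let $J_a$ be the maximal ideal generated by all $\tau_e-\chi_a(e)$. Then $J_1^r\cdots J_b^r$ annihilates $g$. By the Chinese remainder theorem,

$$g=\sum_{a=1}^b\chi_a\,g_a,$$

where $J_a^r$ annihilates $\chi_ag_a$. This means that all $r$-fold differences of $g_a$ vanish. By Newton's interpolation formula, $g_a$ is a polynomial on each lattice $\frac1d\mathbb Z^{16}$. These polynomials agree on $\mathbb Z^{16}$, so $g_a$ is a polynomial on $V$.

*Step 4: separating the characters.* For $a\ne a'$, the set of $z\in V$ such that $\chi_a=\chi_{a'}$ on $\mathbb Qz$ is a proper linear subspace of $V$. Let $P$ be a product of nonzero linear forms that vanishes on all these subspaces, with $P=1$ if $b=1$.

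Let $z\in V$ with $P(z)\ne0$. Each pair of characters differs at some rational multiple of $z$. If $d$ is a common denominator of these multiples and $z'=z/d$, then the numbers $\zeta_a=\chi_a(z')$ are distinct. We have

$$g(tz')=\sum_a\zeta_a^{\,t}\,g_a(tz')\qquad(t\in\mathbb N).$$

A sum $\sum_ac_a\zeta_a^{\,t}$ tends to zero only if all $c_a$ vanish, as one sees by averaging against $\zeta_a^{-t}$. Apply this to the coefficients of the highest power of $t$ that occurs in the polynomials $g_a(tz')$. By (2.4), all these polynomials have degree at most two, and they are all zero if $z\in Z$.

Let $g_{a,j}$ be the homogeneous part of $g_a$ of degree $j$. For $j\ge3$ we have shown that $Pg_{a,j}=0$ on $V$, so $g_{a,j}=0$. For $j\le2$ we have shown that $Pg_{a,j}=0$ on $Z$. The set $Z$ is the image of $\mathbb Q^{12}$ under a polynomial map, so a product of polynomials vanishes on $Z$ only if one factor does. Lemma 2.1 excludes the linear factors of $P$, and then gives $g_{a,j}=0$. Thus $g=0$, a contradiction. $\square$

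### 2.2. Averaging along random directions

Below, $\mathbb R^{16}$ carries Lebesgue measure, and $dw$ denotes the uniform probability measure on $[-1,1]$ or $[-1,1]^l$. We call a function *admissible* if it is bounded, Borel, compactly supported and psd matrix-valued. The next lemma is a case of the $L^2$ velocity averaging estimate from kinetic theory [13].

**Lemma 2.3.** *Let $G\subseteq\mathbb R^{16}$ be finite with $0\in G$, let $h>0$, and let $X$ be admissible on $\mathbb R^{16}\times[-1,1]^l$, $l\ge1$. There is $\alpha\in\mathbb R^{16}$ with $|\alpha|\le1$ such that the functions*

$$F_y(z,w')=\int X(z+hy+w\alpha,\,w,\,w')\,dw\qquad(w'\in[-1,1]^{l-1})$$

*satisfy $\|F_0\|_2\le\|X\|_2$ and $\|F_y-F_0\|_2\le C_G\sqrt h\,\|X\|_2$ for all $y\in G$. The constant $C_G>0$ depends only on $G$.*

**Proof.** The first bound holds for every $\alpha$, by Jensen's inequality. For the second, take Fourier transforms in $z$:

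$$\widehat{F_0}(\xi,w')=\int e^{iw\,\alpha\cdot\xi}\,\widehat X(\xi,w,w')\,dw.$$

Let $\alpha$ be uniform in the unit ball. The density of $\alpha\cdot\xi$ is at most $C/|\xi|$, with $C$ absolute. Plancherel's theorem in the variable $w$ gives

$$\mathbb E_\alpha\|\widehat{F_0}(\xi,w')\|^2\le\frac C{|\xi|}\int\|\widehat X(\xi,w,w')\|^2dw.$$

Moreover $\widehat{F_y}=e^{ih\,y\cdot\xi}\widehat{F_0}$ and $|e^{ih\,y\cdot\xi}-1|^2\le2h|y||\xi|$. Integrating over $\xi$ and $w'$, we get $\mathbb E_\alpha\|F_y-F_0\|_2^2\le Ch|y|\,\|X\|_2^2$. Sum over $y\in G$ and choose $\alpha$ for which the sum is at most its mean. $\square$

**Proposition 2.4.** *Let $G$ and $h$ be as in Lemma 2.3, and let $X$ be admissible on $\mathbb R^{16}\times[-1,1]^k$, $k\ge1$. There are vectors $z_0,\alpha_1,\dots,\alpha_k$ in the unit ball of $\mathbb R^{16}$, and matrices $R(y)$, $y\in G^k$, of a common format, such that*

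$$R(y)R(y)^T=\int X\Big(z_0+h\Sigma y+\sum_{i=1}^kw_i\alpha_i,\ w\Big)\,dw,\tag{2.5}$$

$$\|\Delta R(y)\,\Delta R(y)^T\|\le C_{G,k}\,h^{k/2}\,\|X\|_2.\tag{2.6}$$

*The constant $C_{G,k}$ depends only on $G$ and $k$.*

**Proof.** Put $X_0=X$. Given $X_{i-1}$, apply Lemma 2.3 to it, and then Lemma 1.5 with $\delta=C_G\sqrt h$. This yields a vector $\alpha_i$, constant matrices $L_i(\cdot)$, and an admissible function $X_i$ on $\mathbb R^{16}\times[-1,1]^{k-i}$. They satisfy $\|X_i\|_2\le|G|\,\|X_{i-1}\|_2$ and, at every point,

$$\int X_{i-1}(z+hy_i+w_i\alpha_i,\,w_i,\,w')\,dw_i=L_i(y_i)\,X_i(z,w')\,L_i(y_i)^T.$$

Choose $z_0$ in the unit ball with $\|X_k(z_0)\|\le C\|X_k\|_2$, where $C$ is absolute, and put

$$R(y)=L_1(y_1)\cdots L_k(y_k)\,X_k(z_0)^{1/2}.$$

Integrating successively over $w_1,\dots,w_k$ gives (2.5). By multilinearity, $\Delta R(y)=D\,X_k(z_0)^{1/2}$, where

$$D=(L_1(y_1)-L_1(0))\cdots(L_k(y_k)-L_k(0)).$$

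Since $\|D\|_{\rm op}^2\le\delta^k$, the left side of (2.6) is at most $\delta^k\|X_k(z_0)\|\le C\delta^k|G|^k\|X\|_2$. $\square$

### 2.3. The lower bound

**Theorem 2.5.** *For every $n\ge1$ there is $c>0$ such that $N(n,4,\varepsilon)\ge c\,\varepsilon^{-n/4+6}$ for all $0<\varepsilon\le1$.*

**Proof.** By (1.4) we may assume that $n\ge25$ and that $\varepsilon$ is small in terms of $n$. Put $k=n-16$, and take $G$ and $\eta$ from Proposition 2.2 with $r=k$. Use the coordinates $(z,w)=nx\in\mathbb R^{16}\times\mathbb R^k$, and let $\nu$ be uniform on the part of $Q$ where

$$(z,w)\in\mathcal D:=[-n,n]^{16}\times[-1,1]^k.$$

Given a scheme of size $N$ and error at most $\varepsilon$, take $X$ from Lemma 1.4. Regard it as a function of $(z,w)$, extended by zero to $\mathbb R^{16}\times[-1,1]^k$. It is admissible and $\|X\|_2\le C\sqrt N$.

Fix $c_0=c_0(n)>0$ such that the quartic

$$p=c_0\,f\Big(z-z_0-\sum_iw_i\alpha_i\Big)$$

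satisfies $0\le p\le1$ on $Q$ whenever $z_0$ and the $\alpha_i$ lie in the unit ball. Define $h>0$ by $c_0h^4\eta=3\varepsilon$. Since $\varepsilon$ is small, $h|\Sigma y|\le1$ for all $y\in G^k$.

Take $z_0$, the $\alpha_i$ and $R$ from Proposition 2.4, and let $Y$ be the matrix that Lemma 1.4 assigns to the resulting $p$. All points in the integral (2.5) lie in $\mathcal D$, and $p=c_0h^4f(\Sigma y)$ at each of them. Put

$$v(y)=(c_0h^4)^{-1/2}\,Y^{1/2}R(y).$$

Taking the inner product of (2.5) with $Y$ gives

$$\big|\,\|v(y)\|^2-f(\Sigma y)\big|\le\frac{3\varepsilon}{c_0h^4}=\eta.$$

By (2.6),

$$\|\Delta v(y)\|^2=\frac{\langle Y,\Delta R(y)\,\Delta R(y)^T\rangle}{c_0h^4}\le C\,h^{k/2-4}\sqrt N.$$

By Proposition 2.2 the right side exceeds $\eta$. Hence $N\ge c\,h^{8-k}=c\,h^{24-n}$. Since $h^4$ is a constant multiple of $\varepsilon$, the theorem follows. $\square$

## 3. Results for polynomials of higher degree

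### 3.1. The lower bound

To gain the factor $m^n$, we use Chebyshev polynomials to place about $m^n$ copies of $\mathcal D$ in $Q$. We then add one averaging step, over the copies.

**Proof of Theorem 1.2 (i).** By (1.4) we may again assume that $n\ge25$ and that $\varepsilon$ is small in terms of $n$. Put $k=n-16$, and take $G$ and $\eta$ from Proposition 2.2 with $r=k+1$. We write the elements of $G^{k+1}$ as $(y_0,y)$ with $y\in G^k$.

A scheme of degree $m$ restricts to one of degree four with the same size. So Theorem 2.5 covers the range $m<8n|G|$. Otherwise, let $q$ be the largest multiple of $|G|$ with $8nq\le m$. Then $q\ge m/(16n)$.

*The copies.* Let $T_q$ be the Chebyshev polynomial of degree $q$. For $l\in[q]$ and $t\in[-1,1]$, put $\sigma_l(t)=\cos\theta$, where $\theta\in[(l-1)\pi/q,\,l\pi/q]$ satisfies $\cos q\theta=t$. Thus $T_q(\sigma_l(t))=t$. The Hermite–Fejér polynomials

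$$H_l(t)=\frac{(1-t\,\sigma_l(0))\,T_q(t)^2}{q^2\,(t-\sigma_l(0))^2}$$

have degree less than $2q$, are nonnegative on $[-1,1]$, sum to one, and satisfy $H_l(\sigma_l(0))=1$; see [9]. The angles that define $\sigma_l(t)$ and $\sigma_l(0)$ differ by at most $\pi|t|/(2q)$. Bernstein's inequality for the trigonometric polynomial $H_l(\cos\theta)$ therefore gives

$$H_l(\sigma_l(t))\ge1-\pi|t|.\tag{3.1}$$

Let $0<\rho\le1/n$. For $\kappa\in[q]^n$ and $u=(z,w)\in\mathcal D$, let $x(\kappa,u)\in Q$ have the coordinates $\sigma_{\kappa_i}(\rho u_i)$. At this point $u_i=T_q(x_i)/\rho$. We use this formula to regard $z$ and $w$ as polynomials in $x$.

For a map $\gamma:[q]^n\to G$, put

$$P_\gamma(x)=\sum_\kappa\gamma(\kappa)\prod_{i=1}^nH_{\kappa_i}(x_i).$$

On $Q$ this polynomial map takes values in the convex hull of $G$. By (3.1),

$$|P_\gamma(x(\kappa,u))-\gamma(\kappa)|\le\pi n^2\rho\,\operatorname{diam}G.$$

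We can thus fix $\rho$, depending only on $n$, so that for all $\gamma,\kappa,u$ and $y\in G^k$,

$$\big|f\big(P_\gamma(x(\kappa,u))+\Sigma y\big)-f\big(\gamma(\kappa)+\Sigma y\big)\big|\le\eta/2.\tag{3.2}$$

*The additional step.* Let $\nu$ be the distribution of $x(\kappa,u)$ for uniform $\kappa$ and $u$, and take $X$ from Lemma 1.4. Put $X_\kappa(u)=X(x(\kappa,u))$, extended by zero as before. Then

$$a^2:=q^{-n}\sum_\kappa\|X_\kappa\|_2^2\le CN.$$

Split $[q]^n$ into groups of $|G|$ elements. On each group, independently, let $\gamma$ be a uniformly random bijection onto $G$. Put

$$F_{y_0}=\frac{|G|}{q^n}\sum_{\kappa:\ \gamma(\kappa)=y_0}X_\kappa\quad(y_0\in G),\qquad\overline X=q^{-n}\sum_\kappa X_\kappa.$$

Each $F_{y_0}$ is a sum of independent terms, one for each group, and has mean $\overline X$. Hence $\mathbb E\|F_{y_0}-\overline X\|_2^2\le|G|q^{-n}a^2$. We can therefore fix $\gamma$ so that $\|F_{y_0}-\overline X\|_2\le\delta a$ for all $y_0$, where $\delta=|G|q^{-n/2}\le1$.

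Lemma 1.5, with $2a$ in place of $a$, gives an admissible $X'$ and matrices $L(y_0)$ with

$$F_{y_0}=L(y_0)X'L(y_0)^T,\qquad\|X'\|_2\le C\sqrt N,\qquad\|L(y_0)-L(0)\|^2_{\rm op}\le Cq^{-n/2}.$$

*Conclusion.* For $0<h\le1$ and vectors $z_0,\alpha_i$ in the unit ball, consider

$$p=c_0\,f\Big(z-z_0-\sum_iw_i\alpha_i+hP_\gamma(x)\Big).$$

Its degree in $x$ is at most $8nq\le m$. The argument of $f$ is bounded on $Q$ in terms of $n$, so we can fix $c_0=c_0(n)>0$ with $0\le p\le1$ on $Q$. Define $h$ by $c_0h^4\eta=6\varepsilon$. Since $\varepsilon$ is small, $h\le1$ and $h|\Sigma y|\le1$ on $G^k$.

Apply Proposition 2.4 to $X'$, let $Y$ be the matrix assigned to the resulting $p$, and put

$$v(y_0,y)=(c_0h^4)^{-1/2}\,Y^{1/2}L(y_0)R(y).$$

Then $c_0h^4\|v(y_0,y)\|^2$ is an average of $\langle Y,X\rangle$ over points $x(\kappa,u)$ with $\gamma(\kappa)=y_0$ and $z=z_0+h\Sigma y+\sum_iw_i\alpha_i$. At such points $p=c_0h^4f(P_\gamma(x)+\Sigma y)$. By (3.2) and Lemma 1.4,

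$$\big|\,\|v(y_0,y)\|^2-f(y_0+\Sigma y)\big|\le\frac\eta2+\frac{3\varepsilon}{c_0h^4}=\eta.$$

The mixed difference of $v$ in all $k+1$ arguments equals $(c_0h^4)^{-1/2}Y^{1/2}(L(y_0)-L(0))\,\Delta R(y)$. By (2.6), its squared norm is at most $Cq^{-n/2}h^{k/2-4}\sqrt N$. Proposition 2.2 shows that this bound exceeds $\eta$. Therefore

$$N\ge c\,q^nh^{24-n}\ge c\,m^n\varepsilon^{-n/4+6}.\qquad\square$$

### 3.2. The upper bound

We cover $Q$, apart from a thin boundary layer, by small boxes, and replace $p$ on each box by its cubic Taylor polynomial. The key fact is that a cubic which is positive on a ball has an exact certificate of fixed size on a smaller box. This is related to the tractability of local minima of cubics, shown by Ahmadi and Zhang [1].

For $\beta>0$, let $M_\beta$ be the cone of polynomials

$$\sum_{l=1}^n\big((\beta+t_l)\,\sigma_l^+(t)+(\beta-t_l)\,\sigma_l^-(t)\big),$$

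where the $\sigma_l^\pm$ are sums of squares of affine functions of $t\in\mathbb R^n$. It is described by $2n$ blocks of order $n+1$, and its members are nonnegative on $[-\beta,\beta]^n$.

**Lemma 3.1.** *There is $\beta=\beta(n)\in(0,1)$ such that $M_\beta$ contains every polynomial of degree at most three that is positive on the closed unit ball of $\mathbb R^n$.*

**Proof.** We first prove a claim. Let $H$ be a psd quadratic form and $S$ a cubic form with $|S(u)|\le2|u|H(u)$ for all $u$. Then

$$S(u)=\sum_{l=1}^nu_lH_l(u)\quad\text{for quadratic forms }H_l\text{ with }|H_l|\le C_0H,\tag{3.3}$$

where $C_0\ge1$ depends only on $n$.

An orthogonal change of coordinates affects only $C_0$. So let $H=\sum\lambda_iu_i^2$ with $\lambda_1\ge\dots\ge\lambda_n\ge0$. Let $S_{ijl}$, $i\le j\le l$, be the coefficient of $u_iu_ju_l$ in $S$, and set all other variables to zero. If $\lambda_i=0$, then $S_{ijl}=0$. Otherwise take $\tau\in(0,1]$ with $\tau^2\ge\lambda_j/\lambda_i$; note that $\tau=1$ if $i=j$. Consider the box on which $|u_i|\le\tau$ and the remaining variables among $u_j,u_l$ lie in $[-1,1]$. There $|S|\le6\sqrt3\,\tau^2\lambda_i$. Equivalence of norms on ternary cubics gives $\tau|S_{ijl}|\le C\tau^2\lambda_i$. Taking the infimum over $\tau$, we get $|S_{ijl}|\le C\sqrt{\lambda_i\lambda_j}$. Hence $|S_{ijl}u_iu_j|\le CH(u)$, which proves (3.3).

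Now put $\rho=1/(2nC_0)$, $\beta=\rho/n$ and $b(t)=1-|t|^2/\rho^2$. The cone $M_\beta$ contains the nonnegative constants. It contains $\beta^2-t_l^2$, because

$$2\beta(\beta^2-t_l^2)=(\beta+t_l)(\beta-t_l)^2+(\beta-t_l)(\beta+t_l)^2.$$

Thus it contains $b=(1-1/n)+\rho^{-2}\sum_l(\beta^2-t_l^2)$.

Let $p$ be as in the lemma. The ratio $p/b$ attains a minimum $\mu>0$ on the open ball $|t|<\rho$, say at $t^*$. Then $p-\mu b$ is nonnegative on the whole unit ball and vanishes at $t^*$. With $u=t-t^*$, we can write $p-\mu b=H(u)+S(u)$ for a quadratic form $H$ and a cubic form $S$. Comparing $u$ and $-u$ gives $|S(u)|\le H(u)$ for $|u|\le1/2$. By homogeneity, (3.3) applies.

Put $\widetilde H=H-\sum_lt^*_lH_l$, so that $\widetilde H\ge H/2$. Then

$$p-\mu b=\widetilde H(u)+\sum_lt_lH_l(u)=\sum_{l}\sum_{\pm}(\beta\pm t_l)\Big(\frac{\widetilde H(u)}{2n\beta}\pm\frac{H_l(u)}2\Big).$$

Since $1/(4n\beta)\ge C_0/2$, each quadratic form in parentheses is psd. Hence $p\in M_\beta$. $\square$

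**Proof of Theorem 1.2 (ii).** Put $\theta=\varepsilon/9$. For $h\in(0,1]$, to be fixed below, and $|a|<1$, let

$$\ell(a)=\frac12\min\Big\{1-|a|,\ \frac hm\sqrt{1-|a|}\Big\}.$$

For $\xi\in(-1,1)^n$, let $A_\xi(t)=(\xi_i+\ell(\xi_i)t_i)_{i=1}^n$. This affine map sends $Q$ into $Q$. For $p\in\mathbb R[x]_m$, let $p_\xi$ be the cubic Taylor polynomial of $p\circ A_\xi$ at $t=0$, and put $\omega=p_{\max}-p_{\min}$.

*The local error.* A univariate polynomial $g$ of degree at most $m$ satisfies Bernstein's inequality (see [7])

$$|g^{(j)}(a)|\le\Big(\frac{\sqrt j\,m}{\sqrt{1-a^2}}\Big)^j\max_{[-1,1]}|g|\qquad(|a|<1,\ j\ge1).$$

If $|a'-a|\le\ell(a)$, then $\ell(a)\le(h/m)\sqrt{1-a'^2}$. Apply Bernstein's inequality to $p-p_{\min}$ in each variable. It follows that all fourth derivatives of $p\circ A_\xi$ are at most $Ch^4\omega$ in absolute value on $Q$. So the Taylor remainder is at most $C_1h^4\omega$, with $C_1=C_1(n)\ge1$. We fix $h$ by $C_1h^4=\theta$, and obtain

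$$|p\circ A_\xi-p_\xi|\le\theta\omega\quad\text{on }Q.\tag{3.4}$$

*The grid.* Put $\delta=\theta/(nm^2)$, $a_0=0$ and $a_{i+1}=a_i+\beta\ell(a_i)$. Let $J$ be the first index with $a_J\ge1-\delta$. Since $\ell$ decreases on $[0,1)$,

$$\beta(J-1)\le\int_0^{1-\delta}\frac{da}{\ell(a)}\le2\log\frac1\delta+\frac{4m}h\le C\,\frac mh.$$

Hence the grid $\Xi=\{\pm a_0,\dots,\pm a_{J-1}\}^n$ has at most $Cm^n\varepsilon^{-n/4}$ points. The boxes $A_\xi([-\beta,\beta]^n)$, $\xi\in\Xi$, cover $[-1+\delta,1-\delta]^n$. By Markov's inequality, $|\partial_ip|\le m^2\omega$ on $Q$. So the minimum and maximum of $p$ on this smaller cube are within $\theta\omega$ of $p_{\min}$ and $p_{\max}$.

*The scheme.* Let $\mathcal C$ consist of all $p\in\mathbb R[x]_m$ for which there are $\lambda,\mu\in\mathbb R$ with $(1+6\theta)\lambda-6\theta\mu\ge0$ and

$$p_\xi-\lambda\in M_\beta,\qquad\mu-p_\xi\in M_\beta\qquad(\xi\in\Xi).\tag{3.5}$$

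This cone has the form (1.2), contains $1$, and has size $4n(n+1)^2|\Xi|+1$. The value $p_{\mathcal C}$ is the supremum of $(1+6\theta)\lambda-6\theta\mu$ subject to (3.5).

If (3.5) holds, then (3.4) and the covering property give $\lambda\le p_{\min}+2\theta\omega$ and $\mu\ge p_{\max}-2\theta\omega$. Since $\theta\le1/9$,

$$(1+6\theta)\lambda-6\theta\mu\le p_{\min}-6\theta\omega+2\theta(1+12\theta)\omega\le p_{\min}.$$

Thus all members of $\mathcal C$ are nonnegative on $Q$.

Conversely, by (3.4) and Lemma 3.1, every pair with $\lambda<p_{\min}-\theta\omega$ and $\mu>p_{\max}+\theta\omega$ satisfies (3.5). Therefore

$$p_{\mathcal C}\ge p_{\min}-6\theta\omega-\theta(1+12\theta)\omega\ge p_{\min}-\varepsilon\omega.\qquad\square$$

## 4. Concluding remarks

The hypothesis $m\ge4$ cannot be dropped from Theorem 1.2 (i). For $m\le3$ there is no Taylor remainder, so the construction of Section 3.2 works with $\ell(a)=(1-|a|)/2$. It then has size at most $C\log^n(2/\varepsilon)$.

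Theorem 2.5 extends to every compact set in $\mathbb R^n$ with nonempty interior, with a constant that depends on the set. Indeed, after an affine change of coordinates the set contains $Q$. The quartics in the proof are nonnegative on all of $\mathbb R^n$, and we may choose $c_0$ so that they are at most one on the given set. The proofs of Lemma 1.4 and Theorem 2.5 then apply unchanged. In particular, the lower bound holds for the ball and for the full-dimensional simplex.

Three questions remain open.

- The exponent of $1/\varepsilon$ lies between $n/4-6$ and $n/4$, and we do not know its exact value. The loss $6=(16+8)/4$ comes from the 16 variables of $f$ and from the factor $h^4$ in the values of $p$. A quartic in fewer variables that satisfies Proposition 2.2 would reduce it.
- Proposition 2.2 is proved by compactness, so we have no explicit value for $c_n$.
- The near-tightness of Theorem 1.2 concerns the number $N$ of matrix entries. For the order $s$, with blocks of unrestricted order, Corollary 1.3 and Theorem 1.2 (ii) only place the exponent between $n/8-3$ and $n/4$. Theorem 1.1 gives order $O(\varepsilon^{-n/4})$. So for $n,m\ge4$ the Lasserre hierarchy is not optimal in the number of entries, but it may still be essentially optimal in the order.
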